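# A Shared Q-Function for Zero-Sum Positional Differential Games: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Plaksin and Kalev (2024) showed that, in a differential game with Isaacs's condition and a continuously differentiable value, one Q-function approximately solves both the minimax and the maximin Bellman equations, and its greedy policies are near-optimal. Their proof rests on the theory of generalized (minimax) solutions of Hamilton–Jacobi equations. This paper proves the full theorem directly from the definition of the value, using only calculus. The theory is replaced by one observation: if the opponent could gain on a short initial interval, it could keep that gain until the end of the game. Applied once for each agent, this gives two inequalities, and $\max\min\le\min\max$ turns both into equalities.

## 1. Introduction

In Robust Reinforcement Learning, disturbances are treated as an opponent, so training becomes a zero-sum game (Morimoto & Doya, 2000; Pinto et al., 2017). It is convenient for the two agents to learn a single Q-function. With pure policies, however, they have different Bellman equations, whose solutions need not coincide. Plaksin and Kalev (2024, Theorem 4.1) showed that a common approximate solution exists for fine time discretizations of a positional differential game with a smooth value. This theorem underlies their Isaacs Deep Q-Network algorithms.

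The difficulty of the theorem lies in passing from the value, defined through discontinuous policies and limits over partitions, to the Isaacs equation. The original proof makes this passage in its Lemma 1, by citation. It relies on three results from Subbotin (1995): the value exists (Theorem 12.3), it is a minimax solution of a Cauchy problem (Theorem 11.4), and a smooth minimax solution is classical (Section 2.4). This theory was built for nonsmooth values and is not needed here.

The contributions of this paper are as follows:

- We prove all statements of the theorem, and its version for finite action sets, without citing any result on differential games or Hamilton–Jacobi equations.
- We reduce the game-theoretic content of the proof to one inequality, (14), in which a policy stays fixed and only the opponent's controls are concatenated. No generalized solutions, stable sets, extremal aiming or gluing of policies are involved.
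- We check that the general existence theorem for the value is not needed even implicitly: under Isaacs's condition, smoothness of the first agent's optimal guaranteed result is enough.

## 2. Related Work

The equation for a smooth value goes back to Isaacs (1965), who derived it by informal dynamic programming. Within the positional formalization, it is justified through stability properties of the value (Krasovskii & Subbotin, 1988). These lead to inequalities for directional derivatives (Subbotin, 1980; see also Berkovitz, 1988) and to minimax solutions (Subbotin, 1995). The conclusion of our Lemma 1 is therefore classical, as is the idea of obtaining it from one inequality per agent. Our point is that, in the smooth case, the easy half of dynamic programming supplies both inequalities in a few lines.

Evans and Souganidis (1984) obtain the equation from the full dynamic programming principle for nonanticipative strategies. Maldonado López and Oliu-Barton (2013) give a short proof that the value exists for strategies with delay, based on extremal aiming and on gluing near-optimal strategies over a finite cover. To use either approach here, one would also have to identify its value with the positional one. We work with positional policies throughout.

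The function $A$ used below is the advantage rate of continuous-time Reinforcement Learning (Baird, 1993; Tallec et al., 2019; Jia & Zhou, 2023). Rewriting the cost as its integral is the method of equivalent problems of Carathéodory (1935), known in learning as potential-based shaping (Ng et al., 1999).

The closest work is Plaksin and Kalev (2024), which contains the only earlier proof of the theorem known to us. Formula (10), the first-order estimate of its residual and the telescoping argument are theirs. We give these short steps in full. The simplification is the removal of the theory beneath them.

## 3. Positional Differential Games

For an initial position $(\tau,w)\in[0,T)\times\mathbb R^n$, the game is given by

$$
\dot x(t)=f(t,x(t),u(t),v(t)),\qquad t\in[\tau,T],\qquad x(\tau)=w, \tag{1}
$$

$$
J=\sigma(x(T))+\int_\tau^T f^0(t,x(t),u(t),v(t))\,dt. \tag{2}
$$

The controls $u(\cdot)$ and $v(\cdot)$ are measurable and take values in nonempty compact sets $\mathcal U\subset\mathbb R^k$ and $\mathcal V\subset\mathbb R^l$. The first agent chooses $u$ to minimize $J$, and the second chooses $v$ to maximize it. The standing conditions on $f$, $f^0$ and $\sigma$ are listed in Appendix A.

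For a partition $\Delta=\{\tau=t_0<\dots<t_{m+1}=T\}$, put $\Delta t_i=t_{i+1}-t_i$ and $d(\Delta)=\max_i\Delta t_i$. A policy of the first agent is any map $\pi_u\colon[0,T]\times\mathbb R^n\to\mathcal U$. On $\Delta$, it plays $u(t)=\pi_u(t_i,x(t_i))$ for $t\in[t_i,t_{i+1})$. Policies $\pi_v$ of the second agent act in the same way. The optimal guaranteed results are

$$
\begin{aligned}
V_u(\tau,w)&=\inf_{\pi_u}\ \lim_{\delta\to0+}\ \sup_{d(\Delta)\le\delta}\ \sup_{v(\cdot)}J,\\
V_v(\tau,w)&=\sup_{\pi_v}\ \lim_{\delta\to0+}\ \inf_{d(\Delta)\le\delta}\ \inf_{u(\cdot)}J,
\end{aligned} \tag{3}
$$

with $V_u(T,\cdot)=V_v(T,\cdot)=\sigma$. When they coincide everywhere, $V=V_u=V_v$ is called the value function.

Let $\chi(t,x,u,v,s)=\langle f(t,x,u,v),s\rangle+f^0(t,x,u,v)$. Isaacs's condition requires that, for all $t\in[0,T]$ and $x,s\in\mathbb R^n$,

$$
\min_{u\in\mathcal U}\max_{v\in\mathcal V}\chi(t,x,u,v,s)=\max_{v\in\mathcal V}\min_{u\in\mathcal U}\chi(t,x,u,v,s). \tag{4}
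$$

## 4. Shared Q-Function

In this section, we recall the discrete-time game, state the theorem and describe the idea of the proof.

Fix a partition $\Delta$. At a state $(t_i,x)$ with $i\le m$, the actions $u,v$ produce the next state and the reward

$$
x'=x+\Delta t_i f(t_i,x,u,v),\qquad r=\Delta t_i f^0(t_i,x,u,v). \tag{5}
$$

A play $x_0=w,x_1,\dots,x_{m+1}$ with rewards $r_0,\dots,r_m$ has the cost $J^\Delta=\sigma(x_{m+1})+\sum_{i=0}^m r_i$. The guaranteed result $V_u^{\pi_u^\Delta}(\tau,w)$ of a policy $\pi^\Delta_u\colon\Delta\times\mathbb R^n\to\mathcal U$ is the supremum of $J^\Delta$ over $v_0,\dots,v_m$ when $u_i=\pi_u^\Delta(t_i,x_i)$. Symmetrically, $V_v^{\pi_v^\Delta}(\tau,w)$ is the infimum over $u_0,\dots,u_m$ when $v_i=\pi_v^\Delta(t_i,x_i)$.

**Theorem 4.1.** *Suppose that game (1), (2) has a value function $V$ that is continuously differentiable on $[0,T]\times\mathbb R^n$. Then each partition $\Delta$ admits a continuous function $Q^\Delta$ on $\Delta\times\mathbb R^n\times\mathcal U\times\mathcal V$, with $Q^\Delta(t_{m+1},x,u,v)=\sigma(x)$, such that the following hold.*

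*a) Given a compact $D\subset\mathbb R^n$ and $\varepsilon>0$, there is $\delta>0$ such that, whenever $d(\Delta)\le\delta$,*

$$
\begin{aligned}
\Big|Q^\Delta(t_i,x,u,v)-r-\min_{u'\in\mathcal U}\max_{v'\in\mathcal V}Q^\Delta(t_{i+1},x',u',v')\Big|&\le\varepsilon\Delta t_i,\\
\Big|Q^\Delta(t_i,x,u,v)-r-\max_{v'\in\mathcal V}\min_{u'\in\mathcal U}Q^\Delta(t_{i+1},x',u',v')\Big|&\le\varepsilon\Delta t_i
\end{aligned} \tag{6}
$$

*for all $i\le m$, $x\in D$, $u\in\mathcal U$ and $v\in\mathcal V$, with $x'$ and $r$ from (5). If, in addition,*

$$
f=f_1(t,x,u)+f_2(t,x,v),\qquad f^0=f_1^0(t,x,u)+f_2^0(t,x,v), \tag{7}
$$

*then $Q^\Delta$ has the form $Q_1^\Delta(t_i,x,u)+Q_2^\Delta(t_i,x,v)$ on its whole domain.*

*b) Given $(\tau,w)\in[0,T)\times\mathbb R^n$ and $\varepsilon>0$, there are a compact $D\subset\mathbb R^n$ and $\delta>0$ such that, for every partition $\Delta$ of $[\tau,T]$ with $d(\Delta)\le\delta$, estimates (6) hold on $D$, and any policies*

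$$
\pi_u^\Delta(t_i,x)\in\operatorname*{Argmin}_{u\in\mathcal U}\max_{v\in\mathcal V}Q^\Delta(t_i,x,u,v),\qquad
\pi_v^\Delta(t_i,x)\in\operatorname*{Argmax}_{v\in\mathcal V}\min_{u\in\mathcal U}Q^\Delta(t_i,x,u,v) \tag{8}
$$

*satisfy*

$$
V_u^{\pi_u^\Delta}(\tau,w)\le V(\tau,w)+\varepsilon T,\qquad V_v^{\pi_v^\Delta}(\tau,w)\ge V(\tau,w)-\varepsilon T.
$$

This contains Theorem 4.1 of Plaksin and Kalev (2024), where the terminal value $\sigma(x')$ is misprinted as $\sigma(t_{m+1})$. Their statement also assumes (4), which our proof does not use once a smooth value is given.

The proof is in Appendix B. It works with the functions

$$
A(t,x,u,v)=\partial_tV(t,x)+\chi(t,x,u,v,\nabla_xV(t,x)), \tag{9}
$$

$$
Q^\Delta(t_i,x,u,v)=V(t_i,x)+\Delta t_i\,A(t_i,x,u,v),\qquad \Delta t_{m+1}:=0. \tag{10}
$$

By the chain rule, $J=V(\tau,w)+\int_\tau^TA\,dt$, so the game with the cost $\int A\,dt$ has value zero from every position. If $\min_u\max_vA$ were positive somewhere, the second agent could collect a fixed positive amount there and give back arbitrarily little of it later. Hence $\min_u\max_vA\le0$, and symmetrically $\max_v\min_uA\ge0$. Both quantities therefore vanish, and the two estimates (6) become one application of the mean value theorem.

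The same proof gives Remark 4.2 of Plaksin and Kalev (2024).

**Remark 4.2.** *Let $\mathcal U_*\subset\mathcal U$ and $\mathcal V_*\subset\mathcal V$ be nonempty finite sets such that neither side of (4) changes when they replace $\mathcal U$ and $\mathcal V$. Then statements a) and b) hold for $\mathcal U_*$ and $\mathcal V_*$, with the same $V$.*

The equality $V_u=V_v$ is part of the meaning of "value function". The next remark, proved in Appendix C, shows that no deep result is concealed in this hypothesis. It is not used in the proof of the theorem.

**Remark 4.3.** *If (4) holds and $V_u$ is continuously differentiable on $[0,T]\times\mathbb R^n$, then $V_u=V_v$, so Theorem 4.1 applies.*

## 5. Limitations

The argument relies on the smoothness of $V$ and does not replace the theory of minimax solutions for nonsmooth values. This restriction belongs to the theorem itself: without smoothness, statement a) can fail even under (7) (see Appendix D). We do not study when the value is smooth. For recent local results in a different setting, see Kunisch and Schröder (2026).

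## A. Appendix: Standing Conditions

We use the same conditions as Plaksin and Kalev (2024):

- $f$, $f^0$ and $\sigma$ are continuous.
- $\|f(t,x,u,v)\|+|f^0(t,x,u,v)|\le c_f(1+\|x\|)$ for some constant $c_f>0$.
- $f$ and $f^0$ are Lipschitz in $x$ on bounded sets, uniformly in $(t,u,v)$.

Each pair of measurable controls then generates a unique motion. All motions from $(\tau,w)$, continuous or discrete, stay in the ball

$$
B_w=\{x\in\mathbb R^n:\|x\|\le(1+\|w\|)e^{c_fT}\}.
$$

For (1) this is Grönwall's inequality. For (5) it follows from $1+\|x'\|\le(1+c_f\Delta t_i)(1+\|x\|)$. In particular, the motions of (1) from $(\tau,w)$ have a common Lipschitz constant.

## B. Appendix: Proof of Theorem 4.1

Along any motion of (1), the function $t\mapsto V(t,x(t))$ is Lipschitz and has derivative $A-f^0$ almost everywhere. Since $V(T,\cdot)=\sigma$,

$$
J=V(\tau,w)+\int_\tau^TA(t,x(t),u(t),v(t))\,dt. \tag{11}
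$$

**Lemma 1.** *For every $(\tau,w)\in[0,T)\times\mathbb R^n$,*

$$
\min_{u\in\mathcal U}\max_{v\in\mathcal V}A(\tau,w,u,v)=\max_{v\in\mathcal V}\min_{u\in\mathcal U}A(\tau,w,u,v)=0.
$$

*Proof.* For plays from $(\tau,w)$ in which the first agent follows $\pi_u$, put

$$
E(\tau,w;\pi_u,\delta)=\sup_{d(\Delta)\le\delta}\ \sup_{v(\cdot)}\int_\tau^TA(t,x(t),u(t),v(t))\,dt.
$$

This is nondecreasing in $\delta$, so its limit as $\delta\to0+$ is an infimum. By (3) and (11), the equality $V=V_u$ says that

$$
\inf_{\pi_u,\ \delta>0}E(\tau,w;\pi_u,\delta)=0\qquad\text{for all }(\tau,w)\in[0,T)\times\mathbb R^n. \tag{12}
$$

Suppose that $\min_u\max_vA(\tau,w,u,v)=2c>0$. For each $u\in\mathcal U$, choose a reply $b(u)\in\mathcal V$ with $A(\tau,w,u,b(u))\ge2c$. The function $A$ is uniformly continuous on $[0,T]\times B_w\times\mathcal U\times\mathcal V$, and the motions from $(\tau,w)$ have a common Lipschitz constant. Hence there is $\theta\in(\tau,T)$ such that all these motions satisfy

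$$
A(t,x(t),u,b(u))\ge c,\qquad t\in[\tau,\theta],\quad u\in\mathcal U. \tag{13}
$$

Take any $\pi_u$ and $\delta$, and partition $[\tau,\theta]$ into steps of length at most $\delta$. On each step, let the agents play $u_i=\pi_u(t_i,x(t_i))$ and $b(u_i)$. This defines a piecewise constant control $v(\cdot)$ on $[\tau,\theta)$ and a point $y=x(\theta)$.

Now append any partition of $[\theta,T]$ with steps at most $\delta$ and any control of the second agent on $[\theta,T]$. Since $\pi_u$ depends only on the current position, the rest of the play is exactly the corresponding play from $(\theta,y)$. Taking the supremum over what was appended, and using (13) and then (12) at $(\theta,y)$, we get

$$
E(\tau,w;\pi_u,\delta)\ \ge\ c(\theta-\tau)+E(\theta,y;\pi_u,\delta)\ \ge\ c(\theta-\tau). \tag{14}
$$

As $c$ and $\theta$ do not depend on $\pi_u$ or $\delta$, this contradicts (12). Thus $\min_u\max_vA\le0$.

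Exchanging the agents and negating $\sigma$ and $f^0$ turns $V_u$ into $-V_v=-V$ and $A$ into $-A$. The same argument therefore gives $\max_v\min_uA\ge0$. Altogether,

$$
0\le\max_v\min_uA(\tau,w,u,v)\le\min_u\max_vA(\tau,w,u,v)\le0.\qquad\square
$$

**Proof of a).** The function $Q^\Delta$ in (10) is continuous and equals $\sigma(x)$ at $t_{m+1}$. Together with Lemma 1, this gives

$$
\min_u\max_vQ^\Delta(t_i,x,u,v)=\max_v\min_uQ^\Delta(t_i,x,u,v)=V(t_i,x) \tag{15}
$$

for all $i\le m+1$ and $x\in\mathbb R^n$.

Write $\nabla V=(\partial_tV,\nabla_xV)$ and $F=(1,f)$, and let $M\ge1$ bound $\|F\|$ on $[0,T]\times D\times\mathcal U\times\mathcal V$. The set $K=[0,T]\times\{y:\operatorname{dist}(y,D)\le MT\}$ is compact. Choose $\delta>0$ so that $\|\nabla V(z)-\nabla V(\xi)\|\le\varepsilon/M$ whenever $z,\xi\in K$ and $\|z-\xi\|\le M\delta$.

Let $d(\Delta)\le\delta$, $i\le m$ and $x\in D$, and evaluate $F$ at $(t_i,x,u,v)$. The segment from $z=(t_i,x)$ to $z'=(t_{i+1},x')=z+\Delta t_iF$ lies in $K$ and has length at most $M\delta$. By (10), (15) and the mean value theorem, there is a point $\xi$ on this segment such that both left-hand sides of (6) equal

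$$
\big|V(z)+\Delta t_i\langle\nabla V(z),F\rangle-V(z')\big|=\Delta t_i\,\big|\langle\nabla V(z)-\nabla V(\xi),F\rangle\big|\le\varepsilon\Delta t_i.
$$

Under (7), formula (10) is the sum of

$$
Q_1^\Delta=V+\Delta t_i\big(\partial_tV+\langle f_1,\nabla_xV\rangle+f_1^0\big),\qquad Q_2^\Delta=\Delta t_i\big(\langle f_2,\nabla_xV\rangle+f_2^0\big).\qquad\square
$$

**Proof of b).** Take $D=B_w$ and the corresponding $\delta$ from a). Consider a discrete play from $(\tau,w)$ with $u_i=\pi_u^\Delta(t_i,x_i)$ and arbitrary $v_i$. It stays in $D$, so (6), (8) and (15) give

$$
r_i+V(t_{i+1},x_{i+1})\le Q^\Delta(t_i,x_i,u_i,v_i)+\varepsilon\Delta t_i\le V(t_i,x_i)+\varepsilon\Delta t_i.
$$

Summing over $i=0,\dots,m$ yields $J^\Delta\le V(\tau,w)+\varepsilon T$. If instead $v_i=\pi_v^\Delta(t_i,x_i)$ and the $u_i$ are arbitrary, then

$$
r_i+V(t_{i+1},x_{i+1})\ge Q^\Delta(t_i,x_i,u_i,v_i)-\varepsilon\Delta t_i\ge V(t_i,x_i)-\varepsilon\Delta t_i,
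$$

and summing yields $J^\Delta\ge V(\tau,w)-\varepsilon T$. $\square$

**Proof of Remark 4.2.** The hypothesis with $s=\nabla_xV(t_i,x)$ shows that (15) also holds over $\mathcal U_*$ and $\mathcal V_*$. Everything after (15) applies unchanged. $\square$

## C. Appendix: Proof of Remark 4.3

Define $A$ by (9) with $V:=V_u$, so that (11) holds. By (4), the continuous function $g(t,x)=\min_u\max_vA(t,x,u,v)$ also equals $\max_v\min_uA(t,x,u,v)$. The argument (12)–(14) used only $V=V_u$, so $g\le0$ for $t<T$.

We now apply the classical verification argument. Choose policies

$$
\pi_u(t,x)\in\operatorname*{Argmin}_u\max_vA(t,x,u,v),\qquad\pi_v(t,x)\in\operatorname*{Argmax}_v\min_uA(t,x,u,v),
$$

and fix $(\tau,w)$ with $\tau<T$. Under $\pi_u$, we have $A(t_i,x(t_i),u(t),v(t))\le g(t_i,x(t_i))$ for $t\in[t_i,t_{i+1})$. Under $\pi_v$, the reverse inequality holds. By uniform continuity and the common Lipschitz constant of the motions, replacing $(t_i,x(t_i))$ with $(t,x(t))$ causes an error that tends to zero with $d(\Delta)$, uniformly over all plays. Hence (11) gives

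$$
\begin{aligned}
J&\le V_u(\tau,w)+\int_\tau^Tg(t,x(t))\,dt+o(1)&&\text{under }\pi_u,\\
J&\ge V_u(\tau,w)+\int_\tau^Tg(t,x(t))\,dt-o(1)&&\text{under }\pi_v.
\end{aligned}
$$

Suppose that $g(\tau,w)<0$. Then there are $c,h>0$ such that $g(t,x(t))\le-c$ on $[\tau,\tau+h]$ along every motion. Since $g\le0$ afterwards, the first line shows that $\pi_u$ guarantees $V_u(\tau,w)-ch$, contradicting (3). Thus $g=0$ on $[0,T)\times\mathbb R^n$, and the second line gives $V_v\ge V_u$. Finally, $V_v\le V_u$, because any two policies can be played against each other on a common partition. $\square$

## D. Appendix: Smoothness Cannot Be Dropped

We take the dynamics from Appendix E of Plaksin and Kalev (2024) with a different terminal cost:

$$
\dot x=u+v,\qquad t\in[0,1],\qquad u,v\in\{-1,1\},\qquad J=|x(1)|.
$$

Conditions (4) and (7) hold. Let $\Delta$ be a uniform partition with step $h\le1/2$. Suppose that some $Q^\Delta$ with terminal value $|x|$ satisfies (6) on $D=\{0\}$. Taking $i=m$ shows that $Q^\Delta(t_m,0,u,v)$ is within $\varepsilon h$ of $h|u+v|$. Therefore

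$$
\min_u\max_vQ^\Delta(t_m,0,u,v)\ge(2-\varepsilon)h,\qquad\max_v\min_uQ^\Delta(t_m,0,u,v)\le\varepsilon h.
$$

Taking $i=m-1$ shows that both left-hand sides are within $\varepsilon h$ of $Q^\Delta(t_{m-1},0,1,-1)$. Hence $(2-2\varepsilon)h\le2\varepsilon h$, so statement a) fails for every $\varepsilon<1/2$.
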